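# Does Offline Reinforcement Learning from Outcomes Need a Reward Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning from trajectory-level outcomes in stochastic MDPs rely on a class $\mathcal R$ that contains the per-step reward. Ren and Xie (2026) prove suboptimality $O(H^2\sqrt{C(d+\log|\mathcal R|)/n})$, where $C$ is the single-policy concentrability and $d$ is the log-size of the critic and policy classes. We show that in their setting, with exact realizability and completeness, the reward class can be discarded. A pessimistic algorithm that knows neither a reward class nor the behavior policy achieves $O(H^{3/2}\sqrt{Cd/n})$, which is minimax optimal in all four parameters. This result uses completeness of the critic class for the behavior policy. When that condition is dropped, a reward class becomes necessary, but its size enters only at second order. Up to a factor $\sqrt{\log n}$, the minimax rate is then
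$$H^{3/2}\Big(\sqrt{Cd/n}+C\log|\mathcal R|/n\Big).$$

## 1 Introduction

In many logged decision problems, a single score is recorded at the end of each episode. Bellman backups need per-step rewards, so the usual remedy is to regress the scores on a class of candidate rewards and plan with the fitted model (Jia et al., 2025; Chen et al., 2025).

The main theorem of Ren and Xie (2026) analyzes this approach under partial coverage. It assumes that the true reward lies in a class $\mathcal R$. It also assumes that a critic class $\mathcal F$ is Bellman complete for every reward in $\mathcal R$ and every policy in a class $\Pi$, which contains the behavior policy $\mu$. With zero approximation errors and the logarithms written out, their bound is
$$J(\pi^\star)-J(\widehat\pi)\lesssim H^2\sqrt{\frac{C(d+m)}n},\qquad d=\log\frac{2|\mathcal F||\Pi|}{\delta},\quad m=\log|\mathcal R|,\tag{1}$$
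where $C=C_{sa}(\pi^\star)$. Learning from per-step rewards needs no reward class, which raises a first question.

> *Can outcomes replace per-step rewards without a reward model?*

In the setting of (1), they can. We remove reward realizability, require completeness only for the true reward, and obtain the rate $H^{3/2}\sqrt{Cd/n}$ (Theorem 1). A lower bound matches it in $H$, $C$, $d$ and $n$ (Theorem 2). The algorithm tests candidates for $Q^\mu$ with statistics that are uncorrelated with the rewards already collected.

This argument uses completeness for $\mu$. That condition belongs to the setting of (1), but it may fail when the behavior policy is complex, and the proof of (1) does not need it.

> *If the behavior policy is an arbitrary Markov policy, how much does the reward class cost?*

We show that it costs $m/n$, in place of the $\sqrt{m/n}$ in (1) (Theorem 3), and that this cost cannot be avoided (Theorem 4). The number of trajectories needed for $\varepsilon$-optimality is
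$$\widetilde\Theta\Big(\frac{H^3Cd}{\varepsilon^2}+\frac{H^{3/2}Cm}{\varepsilon}\Big),$$
compared with $O(H^4C(d+m)/\varepsilon^2)$ from (1).

**Our contributions.** First, we improve the exact case of the main theorem of Ren and Xie by a factor $\sqrt H$ while removing its reward class. Second, we determine the price of the reward class when the critic class is not complete for $\mu$. Third, we show that if both conditions are dropped, no finite sample size suffices, even at constant horizon and coverage.

## 2 Preliminary

**MDPs and policies.** We consider a layered MDP with horizon $H$, discrete state and action spaces of arbitrary size, a fixed initial state $s_1$, and mean rewards $r_h^\star\in[0,1]$. Write $x_h=(s_h,a_h)$, $\tau=x_{1:H}$ and $R(\tau;r)=\sum_hr_h(x_h)$. A Markov policy $\pi$ has occupancies $d_h^\pi$, action values $Q^\pi$ and value $J(\pi)=\mathbb E_\pi R(\tau;r^\star)$.

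**Function classes and Bellman operator.** We are given a finite class $\Pi$ of Markov policies, with best member $\pi^\star$, and a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ with values in $[0,H]$. Let $f_h(s,\pi)=\mathbb E_{a\sim\pi_h(\cdot|s)}f_h(s,a)$, $f_{H+1}=0$, and
$$(\mathcal T^\pi f)_h(x_h)=r_h^\star(x_h)+\mathbb E[f_{h+1}(s_{h+1},\pi)\mid x_h].$$

**Offline data and coverage.** The dataset $\mathcal D$ contains $n$ independent pairs $(\tau,Y)$. Trajectories follow an unknown Markov policy $\mu$, and $Y\in[0,H]$ satisfies $\mathbb E[Y\mid\tau]=R(\tau;r^\star)$. We write $\mathbb E$ for expectation under this law and $\mathbb E_{\mathcal D}$ for the sample mean. Coverage is measured by $C_{sa}(\pi)=\sup_{h,x}d_h^\pi(x)/d_h^\mu(x)$.

**Completeness.** We call $\mathcal F$ *complete for $\pi$* if $Q^\pi\in\mathcal F$ and, for every $f\in\mathcal F$, the backup $\mathcal T^\pi f$ agrees with a member of $\mathcal F$ almost surely under the data law.

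**Conventions.** The symbols $\lesssim$ and $O(\cdot)$ hide only universal constants, and $\widetilde\Theta$ also hides a logarithm of the sample size. The quantities $d$ and $m$ are those of (1). We write $\operatorname{clip}_a$ for projection onto $[-a,a]$.

Theorems are stated in the original scale. In the algorithms and in Appendices B–D, all rewards, outcomes and critics are divided by $H$, so that $r_h\in[0,1/H]$ and $Y,f_h\in[0,1]$.

## 3 Sample-Efficient Offline RL without a Reward Model

### 3.1 Algorithm

We represent rewards indirectly. An *anchor* is a function $q\in\mathcal F$ together with a known continuation $v^q$, where $v_h^q(x_h)\in[0,1]$ and $v_{H+1}^q=0$. It stands for the reward
$$\rho_h^q(x_h)=q_h(x_h)-\mathbb E[v_{h+1}^q(x_{h+1})\mid x_h].$$
In this section $v^q=q$, so the anchor $Q^\mu$ stands for $r^\star$. The learner cannot evaluate $\rho^q$, but it can estimate Bellman errors under this reward.

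**Empirical criteria.** Let $\mathcal U=\{f-f':f,f'\in\mathcal F\}$. For a triple $(\pi,f,q)$, set
$$y_h=f_{h+1}(s_{h+1},\pi)-v_{h+1}^q(x_{h+1}),\qquad \mathcal E(u)=\mathbb E_{\mathcal D}\sum_h(u_h(x_h)-y_h)^2,$$
$$\mathcal L^{\rm BE}(\pi,f,q)=\mathcal E(f-q)-\min_{u\in\mathcal U}\mathcal E(u).$$

The second criterion compares anchors with the outcomes. Fix $q,q'\in\mathcal F$ and $u,u'\in\mathcal U$. Evaluate each function with subscript $h$ at $x_h$, and put $u_0=u_0'=0$ and $\operatorname{sgn}(0)=0$. Define
$$\Delta_h=q_h'-q_h,\qquad \sigma_h=\operatorname{sgn}(u_{h-1}'-u_{h-1}),$$
$$W_h=(\Delta_h-u_{h-1}')^2+|u_{h-1}'-u_{h-1}|,\qquad I_h=\mathbf 1\Big\{\sum_{k<h}W_k\le1\Big\},$$
$$W=\sum_hI_hW_h,\qquad Z=\sum_hI_h(\Delta_h-u_{h-1})(Y-q_h+2\sigma_h),$$
$$\mathcal L^{\rm OUT}(q)=\max_{q'\in\mathcal F}\min_{u\in\mathcal U}\max_{u'\in\mathcal U}\ \mathbb E_{\mathcal D}\big[\operatorname{clip}_{200}(Z)-W/2\big].$$

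Here $u_{h-1}$ is a guess for $\mathbb E[\Delta_h\mid x_{h-1}]$. A correct guess removes all correlation with earlier rewards. The function $u'$ challenges the guess, and the sign term prevents a wrong guess from hiding a wrong anchor. The indicators limit the influence of a single trajectory.

**Pessimistic selection.** Let $\beta=c_0d/n$ for a large universal constant $c_0$, and let $\mathcal V=\{q:\mathcal L^{\rm OUT}(q)\le\beta\}$. Output
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi),\qquad \underline J(\pi)=\min\big\{f_1(s_1,\pi):f\in\mathcal F,\ q\in\mathcal V,\ \mathcal L^{\rm BE}(\pi,f,q)\le\beta\big\}.\tag{2}$$
If no pair is feasible, set $\underline J(\pi)=-\infty$.

### 3.2 Theoretical Analysis

**Assumption 1 (Completeness).** $\mathcal F$ is complete for every $\pi\in\Pi$.

**Assumption 2 (Behavior completeness).** $\mathcal F$ is complete for $\mu$.

Both hold in the exact setting of Ren and Xie, where $\mu\in\Pi$.

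**Theorem 1 (Upper bound without a reward model).** Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,
$$J(\pi)-J(\widehat\pi)\lesssim H^{3/2}\sqrt{\frac{C_{sa}(\pi)\,d}{n}}.$$

Appendix C contains the proof. The algorithm does not need to know $C_{sa}(\pi)$.

**Remark 1 (The reward can be complex).** If $0\in\mathcal F$, completeness makes $\mathcal F$ itself a reward class, since $r^\star=\mathcal T^\pi0$. In general no small reward class exists. Appendix E.3 gives a family satisfying both assumptions with $|\mathcal F_h|\le2H$, for which every reward class has log-size at least proportional to the number of states per layer.

### 3.3 Lower Bound

In both lower bounds the learner may know the family of instances, randomize, and output any Markov policy.

**Theorem 2.** Let $H\ge5$, $C\ge24$, $d\ge6H\log(3H)$ and $n\ge1$. There are classes with $\log(|\mathcal F||\Pi|)\le d$ and a family of at most $e^d$ instances that satisfy Assumptions 1 and 2 and $C_{sa}(\pi^\star)\le C$, with the following property. Every learner has, on some instance and with probability at least $1/8$,
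$$J(\pi^\star)-J(\widehat\pi)\gtrsim\min\big\{H,\ H^{3/2}\sqrt{Cd/n}\big\}.$$

The proof is in Appendix E.1.

**Remark 2 (Comparison with the $H^2$ lower bound).** Ren and Xie prove a lower bound of order $H^2/\sqrt n$. Their hard family forces $d\gtrsim H$, so it is consistent with Theorem 1. On that family, the right side of (1) is at least of order $H^{5/2}/\sqrt n$. Their bounds therefore leave a factor $\sqrt H$ open once $d$ is displayed, and Theorems 1 and 2 close this gap.

## 4 Offline RL with an Arbitrary Markov Behavior Policy

We now drop Assumption 2 and restore the reward class. We still require completeness only for the true reward.

**Assumption 3 (Reward realizability).** We are given a finite class $\mathcal R$ of rewards with values in $[0,1]$ that contains $r^\star$.

### 4.1 Algorithm

Fix any $f^0\in\mathcal F$ and $\pi^0\in\Pi$. Give every anchor the same continuation $v_h(x_h)=f_h^0(s_h,\pi^0)$. For an episode, define the following vectors in $\mathbb R^{H+1}$:
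$$o=\big(v_2(x_2),\dots,v_H(x_H),0,Y\big),$$
$$\phi(q,r)=\big((q_1-r_1)(x_1),\dots,(q_H-r_H)(x_H),R(\tau;r)\big).$$
The vector $\phi(q,r)$ is the forecast of $o$ made by the pair $(q,r)$.

Given a coverage level $C\ge1$, let $\ell=\log(3n)$ and $\eta=\sqrt{C\ell d/n}$. Put $\eta_h=\eta/\sqrt H$ for $h\le H$ and $\eta_{H+1}=\eta$.

**Paired forecasters.** To compare anchors $q$ and $q'$, start with two uniform distributions $\lambda,\lambda'$ on $\mathcal R$. Process the episodes in order.

1. Let $\bar r,\bar r'$ be the means of $\lambda,\lambda'$. Set $b=\phi(q',\bar r')-\phi(q,\bar r)$ and $\psi_h=\operatorname{clip}_{\eta_h}(b_h)$.
2. Add $\big\langle\psi,\ o-\tfrac12\phi(q,\bar r)-\tfrac12\phi(q',\bar r')\big\rangle$ to a running total $T(q,q')$.
3. Update and renormalize:
$$\lambda(r)\leftarrow\lambda(r)e^{-\|o+\psi/\eta-\phi(q,r)\|^2/40},\qquad \lambda'(r)\leftarrow\lambda'(r)e^{-\|o-\psi/\eta-\phi(q',r)\|^2/40}.$$

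Each forecaster is trained on a target shifted toward its rival. This makes its error small in the one direction that can bias the test against it.

Let
$$\beta'=c_0\big(d+\eta(d+m)\big),\qquad \mathcal V=\{q:\max_{q'}T(q,q')\le\beta'\},$$
and select $\widehat\pi$ by (2).

### 4.2 Theoretical Analysis

**Theorem 3 (Second-order cost of the reward class).** Under Assumptions 1 and 3, with probability at least $1-\delta$, every $\pi\in\Pi$ with $C_{sa}(\pi)\le C$ satisfies
$$J(\pi)-J(\widehat\pi)\lesssim H^{3/2}\left(\sqrt{\frac{Cd}{n}}+\frac{C(d+m)\sqrt{\log(3n)}}{n}\right).$$

Appendix D contains the proof.

### 4.3 Lower Bound

**Theorem 4.** Let $H\ge5$, $C\ge24$ and $n\ge1$, and let $m$ exceed a universal constant. There are classes with $|\Pi|=2$, $|\mathcal F_h|\le H+1$ and $\log|\mathcal R|\le m$, and a family of instances that satisfy Assumptions 1 and 3 and have $C_{sa}(\pi)\le C$ for every policy, with the following property. Every learner has, on some instance and with probability at least $1/4$,
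$$J(\pi^\star)-J(\widehat\pi)\gtrsim\min\big\{H,\ H^{3/2}Cm/n\big\}.$$

The proof is in Appendix E.2.

**Remark 3 (Tightness).** When $m\ge d$, the instances of Theorem 2 also satisfy Assumption 3. In the parameter range of the two lower bounds, the minimax rate under Assumptions 1 and 3 is then
$$\min\big\{H,\ H^{3/2}\big(\sqrt{Cd/n}+Cm/n\big)\big\},$$
up to a factor $\sqrt{\log(3n)}$ on the last term.

**Remark 4 (Separation from process supervision).** For any $n$, taking $m$ large in Theorem 4 forces suboptimality of order $H$. Thus Assumption 1 alone yields no sample complexity in terms of $H,C,|\mathcal F|,|\Pi|$. If the per-step rewards are observed, $O(C\log(1/\delta))$ trajectories solve the same instances.

## 5 Conclusion

Outcome supervision needs no reward model when the critic class is complete for the behavior policy. Without that condition a reward model is necessary in the worst case, but its contribution to the sample complexity scales as $1/\varepsilon$.

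**Limitations.** We treat finite classes and exact completeness, so the approximation terms in the theorem of Ren and Xie are not addressed. Our algorithms enumerate the classes and are not computationally efficient. We do not know whether the factor $\sqrt{\log(3n)}$ in Theorem 3 is necessary.

# Appendix

## A Related Work

**Offline RL theory.** Rule (2) follows the Bellman-consistent pessimism of Xie et al. (2021), with the variance correction of Antos et al. (2008). For discounted problems with observed rewards, Xi and Xie (2026) show that $H^2/\varepsilon^2$ independent transitions is the optimal order for accuracy $\varepsilon V_{\max}$, at fixed coverage and class size. Theorem 1 uses the same order of transitions, with one label per trajectory.

**Outcome-based RL.** The closest work is Ren and Xie (2026), and Theorem 2 extends their hard instance with contexts and a coverage gate. Jia et al. (2025) introduced the change of trajectory measure, and Yuan et al. (2025) sharpened it. Lemma 1(c) is an identity form of their inequality. Chen et al. (2025) dispense with the reward class in deterministic MDPs by using value differences as rewards. Anchors extend this idea to stochastic transitions, where those differences cannot be evaluated. They also prove an exponential separation from process supervision in the online setting, whereas Theorem 4 is offline and holds at constant coverage.

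**Semiparametric estimation.** Centering a test function to cancel earlier rewards is the idea of G-estimation (Robins, 2004). We obtain the centering from Bellman completeness, without a propensity model. The obstruction in Theorem 4 is of the kind described by Robins and Ritov (1997). For partially linear regression, Gu et al. (2026) and Gu (2026) show that the stochastic error of a nuisance class enters squared. Theorems 3 and 4 establish such an effect for sequential policy optimization with general critics.

**Techniques.** The sign term adapts the tests of Yatracos (1985). The shifted exponential weights are related to the feel-good term of Zhang (2022). The mixture bound in Appendix E.2 is the soft-covering argument of Han and Verdú (1993).

## B Technical Lemmas

Set $t=6d$, so that $e^{-t}\le\delta/(64|\Pi||\mathcal F|^6)$. This suffices for all union bounds below.

### B.1 Change-of-Measure Tools

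Fix $\pi$ with $C_{sa}(\pi)\le C$, and define
$$w_h=\frac{d_h^\pi(x_h)}{d_h^\mu(x_h)},\qquad \omega_1=w_1,\qquad \omega_h=w_h-\mathbb E[w_h\mid s_h]\quad(h\ge2),\qquad \Omega=\sum_h\omega_h.$$

**Lemma 1.**

(a) Both $w_h$ and $\omega_h$ have absolute value and second moment at most $C$. For $h\ge2$, $\mathbb E[\omega_h\mid x_{1:h-1},s_h]=0$. Moreover $\mathbb E\Omega^2\le HC$.

(b) For bounded functions $D_h$ with $D_{H+1}=0$,
$$\sum_h\mathbb E_\pi[D_h(x_h)-D_{h+1}(s_{h+1},\mu)]=\sum_h\mathbb E[\omega_hD_h(x_h)].$$

(c) For every bounded reward $\rho$, $\ \mathbb E_\pi R(\tau;\rho)=\mathbb E[\Omega R(\tau;\rho)]$.

(d) If $|e_h|\le2$ and $\mathbb E\min\{1,\sum_he_h^2\}\le\gamma$, then $\sum_h\mathbb E|w_he_h|$ and $\sum_h\mathbb E|\omega_he_h|$ are at most $\sqrt{HC\gamma}+2HC\gamma$.

*Proof.* Part (a) follows from $0\le w_h\le C$, $\mathbb Ew_h=1$, the Markov property of $\mu$, and orthogonality of the $\omega_h$.

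For (b), note that $\mathbb E[w_h\mid s_h]$ is the density ratio of the state marginals. Hence $\mathbb E[\omega_hD_h]=\mathbb E_\pi[D_h(x_h)-D_h(s_h,\mu)]$ for $h\ge2$, while $\mathbb E[\omega_1D_1]=\mathbb E_\pi D_1$. Sum over $h$.

For (c), apply (b) with $D$ equal to the action values of $\mu$ under $\rho$. By (a), $\mathbb E[\omega_hR(\tau;\rho)]=\mathbb E[\omega_hD_h]$.

For (d), use Cauchy–Schwarz on the event $\sum_he_h^2\le1$. Its complement has probability at most $\gamma$, and each sum is always at most $2HC$. ∎

### B.2 Concentration Lemmas

We reveal the data episode by episode, each in the order $x_1,\dots,x_H,Y$.

**Lemma 2.** Each of the following holds with probability at least $1-e^{-t}$.

(a) If $e_k$ is predictable and $\zeta_k$ is a martingale difference lying in a predictable interval of length $a$, then $\sum_ke_k\zeta_k\le\frac18\sum_ke_k^2+a^2t$.

(b) If $X_k\in[0,1]$ is adapted, then $\sum_k\mathbb E_{k-1}X_k\le2\sum_kX_k+2t$.

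*Proof.* Hoeffding's lemma gives $\mathbb E_{k-1}\exp(e_k\zeta_k/a^2)\le\exp(e_k^2/(8a^2))$. Convexity gives $\mathbb E_{k-1}e^{-X_k}\le\exp(-\mathbb E_{k-1}X_k/2)$. Apply Markov's inequality to the resulting supermartingales. ∎

### B.3 Pessimism

**Lemma 3.** In the setting of either Theorem 1 or Theorem 3, the following holds with probability at least $1-\delta/2$. If $\mathcal V$ contains an anchor $q^\star$ with $\rho^{q^\star}=r^\star$ almost surely, then for all $\pi\in\Pi$,
$$J(\pi)-J(\widehat\pi)\le\max_{q\in\mathcal V}\big|\mathbb E_\pi R(\tau;\rho^q-r^\star)\big|+O\Big(\sqrt{HC_{sa}(\pi)d/n}\Big).$$

*Proof.* For a triple $(\pi,f,q)$, let $u_h^\star=\mathbb E[y_h\mid x_h]$. This function equals $\mathcal T^\pi f-\mathcal T^\mu q$ in Section 3 and $\mathcal T^\pi f-\mathcal T^{\pi^0}f^0$ in Section 4. In both cases it agrees almost surely with a member of $\mathcal U$.

Expand the squares and apply Lemma 2(a) with $a=2$ across all $nH$ steps. Uniformly over triples and $u\in\mathcal U$,
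$$\mathcal E(u)-\mathcal E(u^\star)\ge\tfrac34\mathbb E_{\mathcal D}\sum_h(u_h-u_h^\star)^2-8t/n.\tag{3}$$
Consider the residual
$$e=f-q-u^\star=(f-\mathcal T^\pi f)-(\rho^q-r^\star),$$
which satisfies $|e_h|\le2$. It vanishes almost surely for $(f,q)=(Q^\pi,q^\star)$. By (3) this pair is feasible, so $\underline J(\pi)\le J(\pi)$ for every $\pi\in\Pi$. It follows that $J(\pi)-J(\widehat\pi)\le J(\pi)-\underline J(\pi)$.

For any feasible pair, (3) gives $\mathbb E_{\mathcal D}\sum_he_h^2\lesssim d/n$. Lemma 2(b), with a union bound over triples, gives $\mathbb E\min\{1,\sum_he_h^2\}\lesssim d/n$. By telescoping,
$$f_1(s_1,\pi)-J(\pi)=\sum_h\mathbb E[w_he_h]+\mathbb E_\pi R(\tau;\rho^q-r^\star).$$
Apply Lemma 1(d). Its linear term can be absorbed, because the claim is trivial when $HC_{sa}(\pi)d/n>1$. ∎

## C Proof of the Upper Bound without a Reward Model

### C.1 A Variance Bound Free of the Horizon

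**Lemma 4.** Let $\xi_h$ be bounded functions of $x_{1:h}$ with $\mathbb E[\xi_h\mid x_{1:h-1}]=0$ for $h\ge2$. Then $N=\sum_h\xi_h(Y-Q_h^\mu)$ satisfies $\mathbb EN=0$ and $\mathbb EN^2\le4\sum_h\mathbb E\xi_h^2$.

*Proof.* Let $R_{<h}=\sum_{k<h}r_k^\star(x_k)\in[0,1]$. Let $M_h=\mathbb E[Y\mid x_{1:h}]=R_{<h}+Q_h^\mu$ and $M_{H+1}=Y$. With $\Xi_k=\sum_{h\le k}\xi_h$,
$$N=\sum_{h\ge2}\xi_hR_{<h}+\sum_{k=1}^H\Xi_k(M_{k+1}-M_k).$$
Both are sums of martingale differences, and the first has second moment at most $\sum_h\mathbb E\xi_h^2$.

For the second we use the classical paraproduct argument. Put $S_k=\max_{h\le k}\Xi_h^2$ and $S_0=0$. The second moment is at most
$$\sum_k\mathbb E[S_k(M_{k+1}-M_k)^2]=\sum_h\mathbb E\big[(S_h-S_{h-1})\operatorname{Var}(Y\mid x_{1:h})\big]\le\tfrac14\mathbb ES_H.$$
By Doob's inequality, this is at most $\mathbb E\Xi_H^2=\sum_h\mathbb E\xi_h^2$. The triangle inequality finishes the proof. ∎

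### C.2 Analysis of the Outcome Criterion

Since $W_h\le6$, we always have $\min\{1,\sum_hW_h\}\le W\le7$. Both $I_h$ and $\sigma_h$ depend only on $x_{1:h-1}$, and $\sigma_1=0$.

Call $u\in\mathcal U$ *correct* for $(q,q')$ if $u_{h-1}=\mathbb E[\Delta_h\mid x_{h-1}]$ almost surely for all $2\le h\le H$. A correct member exists by Assumption 2, since this conditional mean is $(\mathcal T^\mu q'-\mathcal T^\mu q)_{h-1}$.

**Case 1: $q=Q^\mu$ and $u$ is correct.** Put $\xi_h=I_h(\Delta_h-u_{h-1})$. Since $|u_{h-1}'-u_{h-1}|\le2$, we have $\xi_h^2\le4I_hW_h$. Also $Z=N+2\sum_{h\ge2}\xi_h\sigma_h$. Lemma 4 gives $\mathbb EZ=0$ and $\|Z\|_2\le8\sqrt{\mathbb EW}$.

**Case 2: $q'=Q^\mu$ and $u'$ is correct.** Put $\xi_h=I_h(\Delta_h-u_{h-1}')$ and $e_h=I_h(u_{h-1}'-u_{h-1})$, so that $W=\sum_h(\xi_h^2+|e_h|)$. Using $Y-q_h=Y-Q_h^\mu+\Delta_h$, we get
$$Z=N+\sum_{h\ge2}\xi_h(u_{h-1}'+2\sigma_h)+V,\qquad V=\sum_h\big[\xi_h^2+e_h(Y-q_h+2\sigma_h)\big].$$
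The middle sum consists of martingale differences. Since $|Y-q_h|\le1$, we have $W\le V\le3W$. Therefore
$$\mathbb EZ\ge\mathbb EW,\qquad \|Z\|_2\le(2+3+3\sqrt7)\sqrt{\mathbb EW}\le13\sqrt{\mathbb EW}.$$

In both cases, clipping changes the mean by at most $\mathbb EZ^2/800\le\mathbb EW/4$. Thus $X=\operatorname{clip}_{200}(Z)-W/2$ has mean at most $-\mathbb EW/4$ in Case 1 and at least $\mathbb EW/4$ in Case 2.

Moreover $|X|\le204$ and $\mathbb EX^2\lesssim\mathbb EW$. By Bernstein's inequality, with probability at least $1-\delta/2$, all quadruples in these two cases satisfy
$$|\mathbb E_{\mathcal D}X-\mathbb EX|\le\mathbb EW/8+O(d/n).$$

### C.3 Final Rate

For $q=Q^\mu$, answer each $q'$ with a correct $u$. Case 1 gives $\mathcal L^{\rm OUT}(Q^\mu)\lesssim d/n$, so $Q^\mu\in\mathcal V$.

Now take any $q\in\mathcal V$. Choose $q'=Q^\mu$ and answer the minimizing $u$ with a correct $u'$. Case 2 gives $\mathbb EW\lesssim d/n$. Let $D=q-Q^\mu$, $\widetilde D_1=D_1$, and $\widetilde D_h=D_h-\mathbb E[D_h\mid x_{h-1}]$ for $h\ge2$. Since $W_h\ge\widetilde D_h^2$,
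$$\mathbb E\min\Big\{1,\sum_h\widetilde D_h^2\Big\}\lesssim d/n.$$

We have $(\rho^q-r^\star)_h=D_h-\mathbb E[D_{h+1}\mid x_h]$. Parts (b) and (a) of Lemma 1 give
$$\mathbb E_\pi R(\tau;\rho^q-r^\star)=\sum_h\mathbb E[\omega_hD_h]=\sum_h\mathbb E[\omega_h\widetilde D_h].$$
We may assume $HC_{sa}(\pi)d/n\le1$. Lemma 1(d) then bounds the absolute value of this sum by $O(\sqrt{HC_{sa}(\pi)d/n})$. Apply Lemma 3 and multiply by $H$ to obtain Theorem 1. ∎

## D Proof of the Upper Bound with a Reward Class

Let $q^\star\in\mathcal F$ agree almost surely with $\mathcal T^{\pi^0}f^0$. Then $\rho^q-r^\star=q-q^\star$ almost surely for every $q$.

The coordinates of $\zeta=o-\phi(q^\star,r^\star)$ are martingale differences lying in intervals of length one. Coordinate $h$ of $\phi$, $b$ and $\psi$ is known before $\zeta_h$ is revealed.

Fix $q'$ and consider the comparison of $q^\star$ with $q'$. We suppress the episode index $i$. Put
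$$e^r=\phi(q^\star,r)-\phi(q^\star,r^\star),\qquad \bar e=\sum_r\lambda(r)e^r,\qquad W=\langle\psi,b\rangle\ge\|\psi\|^2.$$
Then
$$T(q^\star,q')=\sum_i\big[\langle\psi,\zeta\rangle-\langle\psi,\bar e\rangle-W/2\big].\tag{4}$$

### D.1 Bounding the Forecasting Bias

**Lemma 5.** With probability at least $1-e^{-t}$, $\ -\sum_i\langle\psi,\bar e\rangle\le20\eta(m+t)$.

*Proof.* Let $\vartheta=\psi/\eta$, so that $\|\vartheta\|^2\le2$ and $\|\vartheta\|_\infty\le1$. Relative to $r^\star$, the update multiplies the weight of $r$ by
$$G_r=\exp\Big(\tfrac1{20}\big[\langle e^r,\zeta+\vartheta\rangle-\tfrac12\|e^r\|^2\big]\Big).$$
The normalizing constants telescope and $G_{r^\star}=1$, so
$$\prod_i\sum_r\lambda(r)G_r=\frac1{|\mathcal R|}\sum_r\prod_iG_r\ge e^{-m}.\tag{5}$$
Define
$$X_r=\log G_r-\tfrac1{20}\langle\bar e,\vartheta\rangle=\tfrac1{20}\big[\langle e^r,\zeta\rangle-\tfrac12\|e^r\|^2+\langle e^r-\bar e,\vartheta\rangle\big].$$
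Because normalized rewards lie in $[0,1/H]$, each of $\|e^r\|_1$, $\|e^r-\bar e\|_1$ and $\|e^r\|^2$ is at most $2$. Hence $|X_r|\le1/4$.

Condition on the earlier episodes, and average over the current episode and an independent $r\sim\lambda$. Write $V=\mathbb E\|e^r\|^2$. We have $\mathbb E\langle e^r,\zeta\rangle=0$, $\mathbb E\langle e^r,\zeta\rangle^2\le V/4$ and $\mathbb E\|e^r-\bar e\|^2\le V$. Therefore
$$\mathbb EX_r=-\frac V{40},\qquad \mathbb EX_r^2\le\frac3{400}\Big(\frac14+\frac12+2\Big)V\le\frac V{40}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{X_r}\le1$.

Thus $\prod_i\sum_r\lambda(r)e^{X_r}$ has mean at most one, and it is at most $e^t$ with probability at least $1-e^{-t}$. By (5), it is at least $\exp(-m-\frac1{20}\sum_i\langle\bar e,\vartheta\rangle)$. Rearranging proves the lemma. ∎

### D.2 Empirical Transfer

Apply Lemmas 2(a) and 5 to (4). Uniformly over $q'$,
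$$T(q^\star,q')\le\beta'-\tfrac38\sum_iW.$$
In particular $q^\star\in\mathcal V$.

Exchanging the two anchors exchanges the forecasters and negates $\psi$, so $T(q',q^\star)=-T(q^\star,q')$. Every $q'\in\mathcal V$ therefore has $\sum_iW\le16\beta'/3$.

Apply Lemma 2(b) to $\min\{1,W\}$, uniformly over $q'$. For each $q'\in\mathcal V$, some round has means $\bar r,\bar r'$ such that, on a fresh episode,
$$\gamma:=\mathbb E\min\{1,W\}\lesssim\frac{d+\eta(d+m)}n.$$
The events used so far fail with total probability at most $\delta/2$.

### D.3 Final Rate

Fix these means. For $h\le H$ we have $b_h=(q'-q^\star)_h-(\bar r'-\bar r)_h$, while $b_{H+1}=R(\tau;\bar r'-\bar r)$. Lemma 1(c) gives
$$\mathbb E_\pi R(\tau;q'-q^\star)=\mathbb E\Big[\sum_{h\le H}w_hb_h+\Omega b_{H+1}\Big].\tag{6}$$

Let $A=1+C\sqrt{H\log(2n)/2}$. The Azuma–Hoeffding inequality gives $\mathbb P(|\Omega|>A)\le1/n$. Hence $\mathbb E[|\Omega|\mathbf 1\{|\Omega|>A\}]\le\sqrt{HC/n}$.

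We have $|b_h|\le2$ and $|b_{H+1}|\le1$, so the integrand in (6) has absolute value at most $3HC$. The event $W>1$ therefore contributes at most $3HC\gamma$.

On the event $W\le1$, use $|b_h|\le|\psi_h|+\psi_hb_h/\eta_h$ to bound the integrand by
$$\Big[\Big(\sum_hw_h^2\Big)^{1/2}+|\Omega|\Big]\sqrt W+\frac{(C\sqrt H+A)W}{\eta}+|\Omega|\mathbf 1\{|\Omega|>A\}.$$
By Cauchy–Schwarz, the absolute value of (6) is at most
$$2\sqrt{HC\gamma}+3HC\gamma+\frac{(C\sqrt H+A)\gamma}{\eta}+\sqrt{HC/n}.\tag{7}$$

Put $\epsilon_1=\sqrt{HCd/n}$ and $\epsilon_2=C\sqrt{H\ell}\,(d+m)/n$. We may assume $\epsilon_1+\epsilon_2\le1$. The choice of $\eta$ gives
$$HC\gamma\lesssim\epsilon_1^2+\epsilon_1\epsilon_2,\qquad C\sqrt{H\ell}\,\gamma/\eta\lesssim\epsilon_1+\epsilon_2.$$
So (7) is $O(\epsilon_1+\epsilon_2)$. Apply Lemma 3 and multiply by $H$ to obtain Theorem 3. ∎

## E Lower Bounds for Outcome-Based Learning

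We return to the original scale. In both constructions, $Y=H\cdot\mathrm{Bernoulli}(R(\tau;r^\star)/H)$. The initial state has two actions, *go* and *stop*, each with reward zero. Stopping leads to a chain of states with zero reward. The behavior policy goes with probability $p$. We use the bound $\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le(a-b)^2/(b(1-b))$.

### E.1 Proof of Theorem 2

Let $p=2/C$, $k=\lfloor d/(4H)\rfloor$ and $\alpha=\min\{\frac14,\frac H8\sqrt{k/(np)}\}$. After *go*, each layer $h\ge2$ draws a fresh uniform state $j\in[k]$. Action $a\in\{\pm1\}$ earns $\frac12+\alpha\theta_{h,j}a$, where the signs $\theta_{h,j}$ index the instance. The behavior policy plays these actions uniformly.

Let $\Pi$ contain $\mu$ and all deterministic policies that go. Then $C_{sa}(\pi^\star)=C$. For $h\ge2$, let $\mathcal F_h$ consist of the functions
$$f_h(j,a)=\frac{H-h+1}2+\alpha\vartheta_ja+\frac{\alpha i}k,\qquad \vartheta\in\{\pm1\}^k,\quad i\in\mathbb Z,\quad|i|\le k(H-h).$$
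At the first layer, allow the values $(H-1)/2+\alpha i/k$ for *go*, with $|i|\le k(H-1)$. All critics vanish at *stop* and on the zero chain.

Averaging over the next state changes $i$ by an integer of size at most $k$, so $\mathcal F$ is complete for every policy in $\Pi$. Also $\log(|\mathcal F||\Pi|)\le H(3k+\log(3H))\le d$, and there are $2^{k(H-1)}\le e^d$ instances.

Flipping one sign affects the label with probability $p/k$. It then changes a Bernoulli parameter in $[1/5,3/4]$ by $2\alpha/H$. The two data laws have KL divergence at most $25np\alpha^2/(kH^2)\le1/2$, and hence total variation at most $1/2$.

Replacing *stop* by *go* only improves a policy, so assume the output goes. Under uniform signs, it then errs at each $(h,j)$ with probability at least $1/4$. Each error costs $2\alpha/k$, so the mean suboptimality is at least $\alpha(H-1)/2$.

The suboptimality never exceeds $2\alpha(H-1)$. It is therefore at least $\alpha(H-1)/4$ with probability at least $1/8$. Since $k\ge d/(8H)$, the theorem follows. ∎

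### E.2 Proof of Theorem 4

We make early rewards correlate with later logged actions so as to cancel the effect of those actions exactly.

**Lemma 6 (Exact confounding).** Let $L\ge2$, $0<\kappa\le L^{-1/2}$ and $S(a)=\sum_{l\le L}a_l$. There are a finitely supported law $\nu$, numbers $b_z$, and product laws $\mu_z$ on $\{\pm1\}^L$ such that, for $z\sim\nu$ and $a\sim\mu_z$:

(a) $\mathbb E[b_z\mid a]=S(a)$ and $\mathbb Eb_z=0$;

(b) $|b_z|\le4\sqrt L/\kappa$ and $\mathbb Eb_z^2\lesssim L/\kappa$;

(c) each coordinate of $\mu_z$ gives both signs probability at least $1/12$, and $\mathbb E\,\mathrm{KL}(\mu_z\|\mathrm{Unif})\lesssim\kappa$.

*Proof.* Let $\beta=\sqrt{\kappa/L}$ and $\varphi(y)=(1-y^2)^2$. Take $z=(y,l,\epsilon)\in[-1,1]\times[L]\times\{-1,0,1\}$. Define a measure $\nu_0$ under which $l$ is uniform and $y$ has density $\varphi(y)$ on $\epsilon=0$ and density $\kappa/2$ on each of $\epsilon=\pm1$. Let the joint law of $(z,a)$ be proportional to
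$$\nu_0(dz)\,e^{\beta yS(a)}(1+\epsilon a_l/2),$$
and put
$$b_z=-\frac{\varphi'(y)}{\beta(\varphi(y)+\kappa)}+2L\epsilon.$$

For fixed $a$, the total weight is $\int(\varphi+\kappa)e^{\beta yS}dy$. The integral of $b_z$ against the same weight is
$$\int\big(-\varphi'/\beta+\kappa S\big)e^{\beta yS}dy=S\int(\varphi+\kappa)e^{\beta yS}dy,$$
by integration by parts. The marginal law of $a$ is symmetric, so (a) follows.

The density of $\nu$ with respect to $\nu_0$ is proportional to $(\cosh\beta y)^L(1+\frac\epsilon2\tanh\beta y)$, which lies in $[\frac12,\frac32e^{1/2}]$. Since $\nu_0$ has mass at least one, $\nu\le5\nu_0$. In particular $\mathbb P(\epsilon\ne0)\lesssim\kappa$. From $|\varphi'|\le4\sqrt\varphi$ we obtain
$$|b_z|\le\frac2{\beta\sqrt\kappa}+2L,\qquad \mathbb Eb_z^2\lesssim\beta^{-2}+\kappa L^2.$$
These give (b), because $\kappa\le L^{-1/2}$.

Given $z$, the coordinates are independent, with odds at most $3e^{2\beta}<11$. Each has divergence at most $\beta^2$ from a fair sign, except coordinate $l$ when $\epsilon\ne0$, whose divergence is at most $\log2$. This proves (c).

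Finally, Carathéodory's theorem replaces $\nu$ by a finitely supported law that preserves the means of $b_z$, $b_z^2$, $\mathrm{KL}(\mu_z\|\mathrm{Unif})$ and all the functions $\mu_z(a)(b_z-S(a))$. ∎

**Construction.** For a small universal constant $c_1$, set
$$L=\Big\lfloor\frac{H-1}2\Big\rfloor,\quad M=\Big\lfloor\frac{e^m}2\Big\rfloor,\quad p=\frac{12}C,\quad \kappa=\min\Big\{L^{-1/2},\frac{c_1Cm}n\Big\},\quad \alpha=\frac{\kappa\sqrt L}{16}.$$
The action *go* draws a context $X=(z_1,\dots,z_M)\sim\nu^{\otimes M}$, which becomes the state. Instances are indexed by $(\theta,j)\in\{\pm1\}\times[M]$. In instance $(\theta,j)$, write $z=z_j$ and $g=\alpha b_z/L$. By Lemma 6, $|g|\le1/4$, $\mathbb Eg=0$ and $\mathbb Eg^2\lesssim\kappa$.

- **Waiting phase, layers $2,\dots,L+1$.** State $X$ has one action, with reward $\frac12-\theta g$. It moves to a good chain with probability $(\frac12+\theta g)/L$ and to the zero chain with probability $(\frac12-\theta g)/L$. Otherwise the state remains $X$.
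- **Action phase, layers $L+2,\dots,2L+1$.** State $X$ persists, and action $a\in\{\pm1\}$ earns $\frac12+\theta\alpha a$. The behavior policy plays the coordinates of $\mu_z$. It is Markov because $\mu_z$ is a product law.

The good chain earns one at each layer of the action phase and zero elsewhere. If $H$ is even, the last layer has zero reward. The class $\mathcal R$ consists of the at most $2M$ resulting rewards. Every policy has concentrability at most $\max\{12/p,1/(1-p)\}=C$.

**Completeness.** Let $\Pi$ contain the two policies that go and then play a constant sign. If the continuation value at the context states is a constant $V$, a waiting step has backup
$$\big(\tfrac12-\theta g\big)+\big(\tfrac12+\theta g\big)+(1-1/L)V=1+(1-1/L)V.\tag{8}$$
This does not depend on the context or on the instance.

Let $\mathcal F_h$ contain the stage-$h$ action values of all fixed sign sequences in all instances. By (8), each such function is determined by $\theta$ and the sum of the later signs. Hence $|\mathcal F_h|\le2(L+1)\le H+1$.

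Negating both $\theta$ and the sequence leaves the state values unchanged. Thus, for $f\in\mathcal F$ and $\pi\in\Pi$, the function $f_{h+1}(\cdot,\pi)$ is the state value of some sign sequence in the true instance. Its backup lies in $\mathcal F_h$, which verifies Assumption 1.

**Indistinguishability.** Let $O$ be the record of an episode, including its label, with the context deleted. Let $P_{\theta,z}$ be its law given $z$. We claim that $\bar P=\mathbb E_zP_{\theta,z}$ does not depend on $\theta$.

For a record that exits during the waiting phase, the probability is a polynomial of degree at most two in $\theta g$. Its mean is free of $\theta$ because $\mathbb Eg=0$. For a record that reaches the action phase, the return is $L+\theta\alpha(S(a)-b_z)$. Its conditional mean given $a$ is $L$ by Lemma 6(a). Stopped records do not involve $\theta$, so the claim holds.

Let $P_\theta^0$ be the law of $O$ with $g=0$ and uniform signs. Relative to this law, the type of exit contributes divergence at most $4g^2$. After $k\ge1$ waiting steps at the context, the return differs from the reference return by $k|g|$, and the reference return lies in $[k/2,3H/4]$. The label therefore contributes at most $8kg^2/H\le4g^2$. Since the mixture minimizes the average divergence,
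$$I:=\mathbb E_z\mathrm{KL}(P_{\theta,z}\|\bar P)\le\mathbb E_z\mathrm{KL}(P_{\theta,z}\|P_\theta^0)\le p\,\mathbb E\big[8g^2+\mathrm{KL}(\mu_z\|\mathrm{Unif})\big]\lesssim p\kappa.$$

Reveal a context in stopped episodes too, which can only help the learner. Let $\mathbb P_{\theta,j}$ be the law of the $n$ pairs $(X,O)$. Let $\mathbb P_0$ be the law under which the contexts are independent of records drawn from $\bar P$. Under $\mathbb P_0$ and given the records, the ratios $\Lambda_j=d\mathbb P_{\theta,j}/d\mathbb P_0$ are i.i.d. with mean one.

Split each ratio according to whether it exceeds $\sqrt M$. The average of the bounded parts has conditional variance at most $M^{-1/2}$. Hence
$$\mathrm{TV}\Big(\frac1M\sum_j\mathbb P_{\theta,j},\ \mathbb P_0\Big)\le\frac{M^{-1/4}}2+\mathbb P_{\theta,1}\big(\Lambda_1>\sqrt M\big)\le\frac{M^{-1/4}}2+\frac{2(nI+1)}{\log M}.$$
The last step uses Markov's inequality and $\mathbb E_{\theta,1}(\log\Lambda_1)_+\le nI+1$. Since $nI\lesssim c_1m$, the right side is at most $1/4$ for small $c_1$ and large $m$. The mixtures for $\theta=1$ and $\theta=-1$ are then within total variation $1/2$.

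**From testing to policy value.** By (8), the value of a policy equals its probability of going times
$$V_0+(1-1/L)^L\theta\alpha\bar S.$$
Here $V_0\ge0$ is a constant, and $\bar S\in[-L,L]$ is the policy's mean action sum given that it reaches the action phase. Neither depends on $(\theta,j)$.

The optimal policy goes and always plays $\theta$. Since $(1-1/L)^L\ge1/4$, the suboptimalities of any policy under the two signs sum to at least $\alpha L/2$. The total variation bound implies that, on some instance, the suboptimality is at least $\alpha L/4$ with probability at least $1/4$. Finally,
$$\alpha L=\kappa L^{3/2}/16\gtrsim\min\{H,\ H^{3/2}Cm/n\}.\qquad∎$$

### E.3 The Family in Remark 1

In the construction above, let the behavior policy play uniform signs. Draw the context uniformly from any finite set $\mathcal X$, and let $g$ range over all maps $\mathcal X\to\{\pm1/4\}$. Allow zeros, representing uniform play, in the sequences that define $\mathcal F$.

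Identity (8) still holds, so Assumptions 1 and 2 are satisfied with $|\mathcal F_h|\le2(2L+1)\le2H$. Any class containing the rewards of this family has at least $2^{|\mathcal X|}$ members, while the bound of Theorem 1 does not depend on $|\mathcal X|$.
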